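# ON THE CLOSURE IN THE HIRIART-URRUTY AND PHELPS FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hiriart-Urruty and Phelps formula expresses the subdifferential of a sum of two proper lower semicontinuous convex functions through closures of sums of approximate subdifferentials. Volle computed its right-hand side for a general topology τ and recovered the formula when τ is compatible with the duality. We ask whether compatibility is necessary. Let τ be a locally convex topology between the weak\* and norm topologies on the dual of a Banach space Y. We prove that the formula holds for all pairs of functions if and only if no τ-continuous linear form lies in the weak\* closures of two disjoint closed bounded convex subsets of Y. Otherwise one side of the formula can be the whole space while the other is empty. We deduce that the formula characterizes compatibility of such a topology when Y has an equivalent strictly convex norm, is weakly realcompact, or has density at most ℵ₁. Under a diamond principle, which holds in the constructible universe, this fails for a Banach space of density ℵ₂. Outside this setting, two examples show with no additional axiom that compatibility is not necessary.

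**Key words:** *subdifferential calculus, approximate subdifferential, compatible topology, biconjugate, separation of convex sets, diamond principle*

**Mathematics Subject Classification:** *49J52, 46N10, 46B10, 46B26, 03E35*

---

## 1 Preliminary Notions

Throughout, $X$ and $Y$ are real vector spaces put in separated duality by a bilinear form $\langle x,y\rangle$, and $\sigma=\sigma(X,Y)$. The proper convex $\sigma(Y,X)$-l.s.c. functions on $Y$ form the set $\Gamma_0(Y)$. For $\phi\in\Gamma_0(Y)$, $\alpha\ge0$ and $y\in\operatorname{dom}\phi$,
$$\partial_\alpha\phi(y)=\{x\in X:\ \phi(v)\ge\phi(y)+\langle x,v-y\rangle-\alpha,\ \forall v\in Y\}.$$
This set is taken to be empty when $y\notin\operatorname{dom}\phi$, and $\partial\phi=\partial_0\phi$. We write $\iota_A$, $s_A$ and $A^-$ for the indicator function, the support function and the negative polar cone of a set $A$.

To a topology $\tau$ on $X$ finer than $\sigma$ and to $\phi,\psi\in\Gamma_0(Y)$ we attach the set
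$$S_\tau(\phi,\psi)(y)=\bigcap_{\alpha>0}\tau\text{-cl}\,\big(\partial_\alpha\phi(y)+\partial_\alpha\psi(y)\big).$$
Volle [12, Remark 3.4] identified it for every such $\tau$. If $\nu$ is a topology on $Y$ for which the coupling is $\tau\times\nu$-continuous, then
$$S_\tau(\phi,\psi)(y)=\operatorname{argmin}\big(\tau\text{-cl}(\phi^*\Box\psi^*)-\langle\cdot,y\rangle\big)=\tau\text{-}\!\!\limsup_{\alpha\to0_+,\ v\xrightarrow{\nu}y}\big(\partial_\alpha\phi(v)+\partial_\alpha\psi(v)\big).\tag{1.1}$$

From now on $\tau$ is a locally convex vector topology on $X$ finer than $\sigma$. It is *compatible* if the dual of $(X,\tau)$ is $Y$. We call it *admissible* if
$$\partial(\phi+\psi)(y)=S_\tau(\phi,\psi)(y),\quad\forall y\in Y,\tag{1.2}$$
for all $\phi,\psi\in\Gamma_0(Y)$ with $\operatorname{dom}\phi\cap\operatorname{dom}\psi\ne\emptyset$. By (1.1), this also amounts to the validity of Volle's stable form of (1.2), in which the base point moves [12, (4.6)].

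The theorem of Hiriart-Urruty and Phelps [6] says that $\sigma$ is admissible, and therefore so is every compatible topology. In [12] compatibility is used only at the last step, to pass from (1.1) to (1.2). This raises the question studied here:

*Must an admissible topology be compatible?*

The work on stronger closures that we know of concerns the norm topology or a given pair of functions. Fitzpatrick and Simons [5] discuss formulas of this type in Banach spaces, and Zălinescu [13] studies the related calculus of second conjugates. Correa, Hantoute and López [2] connect, for a given pair, sum rules involving a stronger closure with the additivity of closed convex hulls in the bidual. The closest geometric result is due to Klee [10]: every separable nonreflexive Banach space contains two disjoint closed bounded convex sets that cannot be separated. We shall need such a pair at a *prescribed* point of the bidual.

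Sections 2 to 4 treat topologies between the weak\* and norm topologies of a dual Banach space. Section 5 returns to the general setting. All of them rest on the following reduction.

**Lemma 1.1.** *The topology $\tau$ is admissible if and only if, for all nonempty $\sigma$-closed convex sets $A_1,A_2\subset X$, every $\tau$-continuous linear form $z$ and every $c\in\mathbb R$,*
$$z\le c\ \text{ on }A_1+A_2\quad\Longrightarrow\quad z\le c\ \text{ on }\sigma\text{-cl}\,(A_1+A_2).\tag{1.3}$$

*Proof.* By the Hahn–Banach theorem, the condition says that the sum of two $\sigma$-closed convex sets has the same closure for $\tau$ and for $\sigma$. If it holds, then $S_\tau=S_\sigma$, and (1.2) follows from [6]. Conversely, take $\phi=s_{A_1}$, $\psi=s_{A_2}$ and $y=0$. Then $\partial_\alpha\phi(0)=A_1$ and $\partial_\alpha\psi(0)=A_2$ for all $\alpha$, while $\partial(\phi+\psi)(0)=\sigma\text{-cl}(A_1+A_2)$. So (1.2) gives the equality of the two closures. □

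## 2 Admissible Topologies on a Dual Banach Space

In Sections 2 to 4, $Y$ is a Banach space and $X=Y^*$, so that $\sigma$ is the weak\* topology. The closed unit balls are $B_Y$ and $B_X$. The closure of $C\subset Y$ in $(Y^{**},\sigma(Y^{**},X))$ is denoted by $\widetilde C$. If $C$ is a convex cone containing $0$, the bipolar theorem gives
$$z\in\widetilde C\iff z\le0\ \text{ on }C^-.\tag{2.1}$$

We say that $z\in Y^{**}$ is a *Klee point* if $z\in\widetilde{C_1}\cap\widetilde{C_2}$ for two disjoint closed bounded convex sets $C_1,C_2\subset Y$. No element of $Y$ is a Klee point. The set of Klee points is invariant under translation by elements of $Y$ and under multiplication by nonzero scalars.

**Lemma 2.1.** *For $z\in Y^{**}$ the following are equivalent.*

*(a) $z$ is a Klee point.*

*(b) There are weak\* compact convex sets $K_n\subset X$, $n\ge1$, such that $z\le0$ on every $K_n$, but not on the weak\* closed convex cone generated by $\bigcup_nK_n$.*

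*(c) $z\ne0$, and there are a closed convex cone $C$ and a closed hyperplane $H$ in $Y$ such that $C\cap H=\{0\}$ and $z\in\widetilde C\cap\widetilde H$.*

*Proof.* (a)⇒(b). Let $C_1,C_2$ be as in the definition and pick $f\in X$ with $z(f)=1$. The sets
$$K_n=\{x_1+x_2-(r_1+r_2)f:\ \|x_i\|\le n,\ \ s_{C_i}(x_i)\le r_i\le n,\ \ i=1,2\}$$
are weak\* compact and convex. Since $z\le s_{C_i}$ on $X$, we have $z\le0$ on $K_n$.

Let $y\in Y$ be nonpositive on all the $K_n$, and put $t=\langle f,y\rangle$. Then $\langle x,y\rangle\le t\,s_{C_i}(x)$ for all $x\in X$ and $i=1,2$. If $t>0$, this gives $y/t\in C_1\cap C_2$, which is impossible. Hence $t\le0$. By the bipolar theorem, $f$ lies in the weak\* closed convex cone generated by the $K_n$.

(b)⇒(c). Choose $f$ in that cone with $z(f)=1$. Clearly $z\notin Y$; in particular $z\neq0$ and $X$ is infinite dimensional. Add to the sequence the set $K_0=B_X-\|z\|f$, on which $z\le0$.

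Let $K_n'$ be a positive multiple of $\operatorname{conv}(K_n\cup\{0\})$ contained in $2^{-n}B_X$, and put
$$K=\Big\{\sum_{n\ge0}k_n:\ k_n\in K'_n\Big\}\subset2B_X.$$
This set is convex and contains every $K_n'$. It is weak\* compact as a continuous image of $\prod_nK'_n$. Since $z$ is norm continuous, $z\le0$ on $K$.

Take $e\in\ker z$ with $\|e\|>2$ and define
$$C=(K-e)^-,\qquad H=\{y\in Y:\langle e,y\rangle=0\}.$$
Any $y\in C\cap H$ is nonpositive on $K$, hence on every $K_n$. This gives both $\langle f,y\rangle\le0$ and $\|y\|\le\|z\|\langle f,y\rangle$, so $y=0$.

The weak\* compact convex set $K-e$ does not contain $0$. The cone $\mathbb R_+(K-e)$ is therefore weak\* closed, and it equals $C^-$. Also $H^-=\mathbb Re$. As $z\le0$ on both cones, (2.1) yields $z\in\widetilde C\cap\widetilde H$.

(c)⇒(a). Let $D$ be either $C$ or $H$. By (2.1), for all $x\in X$,
$$s_{D\cap\|z\|B_Y}(x)=\min_{u\in D^-}\|z\|\,\|x-u\|\ge z(x).$$
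So $z$ is the weak\* limit of a net $(y_i)$ in $D\cap\|z\|B_Y$. Pick $f$ with $z(f)=1$. Dividing $y_i$ by $\langle f,y_i\rangle\to1$, we see that $z$ lies in the weak\* closure of
$$\{y\in D:\ \langle f,y\rangle=1,\ \|y\|\le2\|z\|\}.$$
The two sets obtained for $D=C$ and $D=H$ are closed, bounded, convex and disjoint. □

Lemmas 1.1 and 2.1 lead to the following alternative.

**Theorem 2.2.** *Let $Y$ be a Banach space and let $\tau$ be a locally convex topology on $X=Y^*$ between the weak\* and norm topologies.*

*(i) If no Klee point is $\tau$-continuous, then $\tau$ is admissible.*

*(ii) If some Klee point is $\tau$-continuous, then there are $\phi\in\Gamma_0(Y)$ and a closed hyperplane $H\subset Y$ such that*
$$\partial(\phi+\iota_H)(0)=X\qquad\text{and}\qquad S_\tau(\phi,\iota_H)(0)=\emptyset.$$

*Proof.* (i) We check (1.3), and may assume $z\ne0$. Since $\tau$ is coarser than the norm topology, $z\in Y^{**}$. Pick $f$ with $z(f)=1$. Then $z\le0$ on the weak\* compact convex sets
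$$(A_1\cap nB_X)+(A_2\cap nB_X)-cf,$$
whose union is $A_1+A_2-cf$. As $z$ does not satisfy Lemma 2.1(b), it is nonpositive on the weak\* closure of this union.

(ii) Let $z$ be a $\tau$-continuous Klee point. Take $C$ and $H$ from Lemma 2.1(c), and $f$ with $z(f)=1$. Define $\phi\in\Gamma_0(Y)$ by
$$\phi(y)=-\sqrt{\langle f,y\rangle}\quad\text{if }y\in C\text{ and }\langle f,y\rangle\ge0,\qquad\phi(y)=+\infty\quad\text{otherwise}.$$
Then $\phi+\iota_H=\iota_{\{0\}}$, whose subdifferential at $0$ is $X$.

Let $\alpha>0$ and $a\in\partial_\alpha\phi(0)$, so that $\langle a,y\rangle\le\phi(y)+\alpha$ for all $y$. Passing to the limit along a net in $C$ that converges weak\* to $4\alpha^2z$, we get $4\alpha^2z(a)\le-2\alpha+\alpha$. Every $b\in\partial_\alpha\iota_H(0)$ vanishes on $H$, so $z(b)=0$. Since $z$ is $\tau$-continuous,
$$\tau\text{-cl}\,\big(\partial_\alpha\phi(0)+\partial_\alpha\iota_H(0)\big)\subset\{x:\ z(x)\le-1/(4\alpha)\}.$$
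These half-spaces have empty intersection. □

**Remark 2.3.** If $z\in Y^{**}\setminus Y$ is not a Klee point, then $Y+\mathbb Rz$ contains no Klee point, and $\sigma(X,Y+\mathbb Rz)$ is admissible without being compatible. So, for the topologies of Theorem 2.2, our question has a positive answer exactly when every point of $Y^{**}\setminus Y$ is a Klee point.

**Remark 2.4.** A point $z\in Y^{**}$ fails to be a Klee point if and only if
$$(\phi+\psi)^{**}(z)=\phi^{**}(z)+\psi^{**}(z)\tag{2.2}$$
for all $\phi,\psi\in\Gamma_0(Y)$ whose domains meet. Indeed, at a Klee point (2.2) fails for $\iota_C$ and $\iota_H$. For the converse, the inequality $\ge$ always holds, and we may assume that $z\ne0$ and that the right-hand side $c$ is finite. Pick $f$ with $z(f)=1$. The set $\operatorname{epi}\phi^*+\operatorname{epi}\psi^*$ is a countable union of weak\* compact convex sets, and its weak\* closure is $\operatorname{epi}(\phi+\psi)^*$. On its image under $(x,r)\mapsto x-(r+c)f$ we have $z\le0$. Lemma 2.1 extends this inequality to the closure, which gives $(\phi+\psi)^{**}(z)\le c$.

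## 3 Spaces in Which Compatibility Is Necessary

We use Corson's criterion [3]: $Y$ is weakly realcompact if and only if every $z\in Y^{**}$ that is weak\* continuous on each weak\* separable subspace of $X$ belongs to $Y$.

**Theorem 3.1.** *Suppose that the Banach space $Y$ satisfies one of the following conditions:*

*(i) $Y$ has an equivalent strictly convex norm;*

*(ii) $Y$ is weakly realcompact;*

*(iii) $Y$ has density at most $\aleph_1$.*

*Then every point of $Y^{**}\setminus Y$ is a Klee point.*

*Proof.* Assume that $z\in Y^{**}\setminus Y$ is not a Klee point, so that Lemma 2.1(b) fails. Put $Z=\{x\in X:z(x)=1\}$ and fix $f\in Z$. Taking segments $[-d,d]$ for the sets $K_n$, we obtain
$$\sigma\text{-cl}\,\operatorname{span}D\subset\ker z\quad\text{for every countable }D\subset\ker z.\tag{3.1}$$
In particular, $Z$ contains the weak\* closure of each of its countable subsets.

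(i) Klee points do not depend on the choice of an equivalent norm, so let the norm be strictly convex. Choose $x_n\in B_X$ with $z(x_n)\to\|z\|$ and put $d_n=x_n-z(x_n)f$. Let $C\subset Y$ be the negative polar cone of the union of the sets
$$B_X-\|z\|f\qquad\text{and}\qquad[-d_n,d_n],\quad n\ge1.$$
Since $z\le0$ on each of these sets, $z\le0$ on $C^-$. Thus $z\in\widetilde C$. For $y\in C$ we have
$$\|y\|\le\|z\|\langle f,y\rangle=\lim_n\langle x_n,y\rangle\le\|y\|.$$
So the norm is additive on $C$. By strict convexity, $C$ lies in a line. Hence $z\in\widetilde C\subset Y$, a contradiction.

(ii) Let $V$ be a subspace of $X$ with a countable weak\* dense subset $D$. Let $N$ be the weak\* closed span of $\{d-z(d)f:d\in D\}$. The subspace $N+\mathbb Rf$ is weak\* closed and contains $V$. By (3.1), the restriction of $z$ to it has the closed kernel $N$, so it is weak\* continuous. Corson's criterion gives $z\in Y$, a contradiction.

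(iii) We build a transfinite path in $Z$ that tends to $0$ and whose steps lie in one weak\* compact convex subset of $\ker z$.

As $\ker z$ is not weak\* closed, the Krein–Šmulian theorem provides a net $(k_i)$ in $B_X\cap\ker z$ converging weak\* to some $g$ with $z(g)\ne0$. The net $(g-k_i)/z(g)$ shows that $0\in\sigma\text{-cl}(Z\cap RB_X)$ for some $R>0$.

Let $\{y_\beta:\beta<\omega_1\}$ be dense in $Y$ and let $Y_\beta$ be the closed span of $\{y_\gamma:\gamma<\beta\}$. Then $Y=\bigcup_{\beta<\omega_1}Y_\beta$. We define recursively points $g_\beta\in Z\cap RB_X$ that vanish on $Y_\beta$.

- If $\beta$ is $0$ or a successor, take a sequence in $Z\cap RB_X$ tending to $0$ at each of the countably many points $y_\gamma$, $\gamma<\beta$. Let $g_\beta$ be one of its weak\* cluster points.
- If $\beta$ is a limit ordinal, let $g_\beta$ be a weak\* cluster point of the net $(g_\gamma)_{\gamma<\beta}$.

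In both cases $g_\beta$ vanishes on $Y_\beta$, and $g_\beta\in Z$ by (3.1).

Put $d_\beta=g_{\beta+1}-g_\beta\in\ker z$, and consider the bounded operator
$$T:Y\to\ell_\infty(\omega_1),\qquad Ty=(\langle d_\beta,y\rangle)_{\beta<\omega_1}.$$
Each $Ty$ has countable support. Let $K$ be the image under $T^*$ of the unit ball of $\ell_\infty(\omega_1)^*$. It is weak\* compact, convex and symmetric, and it contains every $d_\beta$.

We claim that $K\subset\ker z$. View $m\in\ell_\infty(\omega_1)^*$ as a finitely additive measure. The nondecreasing real function $\beta\mapsto|m|([0,\beta))$ is constant from some $\beta_0<\omega_1$ on. Since $Ty$ has countable support,
$$\langle T^*m,y\rangle=\int_{[0,\beta_0)}Ty\,dm,\quad\forall y\in Y.$$
So $T^*m$ vanishes on the common kernel of the $d_\beta$, $\beta<\beta_0$, and hence lies in their weak\* closed span. The claim follows from (3.1).

Because Lemma 2.1(b) fails, the weak\* closed span $N$ of $K$ is contained in $\ker z$. By transfinite induction, $g_\beta-g_0\in N$ for all $\beta$. But $g_\beta\to0$ weak\* as $\beta\to\omega_1$. Hence $g_0\in N$, which contradicts $z(g_0)=1$. □

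Combining Theorems 2.2 and 3.1, we reach a converse to [12, Corollary 4.1].

**Corollary 3.2.** *Let $Y$ satisfy one of the conditions of Theorem 3.1, and let $\tau$ be a locally convex topology on $X=Y^*$ between the weak\* and norm topologies. Then $\tau$ is admissible if and only if it is compatible, that is, coarser than the Mackey topology of the pair $(X,Y)$. If it is not compatible, then for some $\phi,\psi\in\Gamma_0(Y)$ the set $\partial(\phi+\psi)(0)$ is all of $X$, while the sets in (1.1) are empty at $y=0$.*

**Remark 3.3.** Condition (i) covers separable spaces and their duals, weakly compactly generated spaces, and all spaces $\ell_1(\Gamma)$; see [4]. The use of consecutive differences in (iii) is borrowed from the classical construction of injections into $c_0(\Gamma)$ [1].

**Remark 3.4.** Two bounded convex sets that cannot be separated have weak\* closures that meet. So Klee's theorem provides at least one Klee point in a separable nonreflexive space, whereas Theorem 3.1 shows that every point outside the space is one. A Klee point of a closed subspace of $Y$ is also a Klee point of $Y$. Either result therefore implies, for an arbitrary Banach space $Y$, that the norm topology of $Y^*$ is admissible if and only if $Y$ is reflexive.

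## 4 A Counterexample of Density ℵ₂ under a Diamond Principle

We refer to [7] for closed unbounded sets and stationary sets. We shall use the fact that the nonstationary subsets of $\omega_1$ are stable under countable unions and under diagonal unions $\{k:\exists j<k,\ k\in N_j\}$.

Let $\Lambda$ be the set of ordinals $\delta<\omega_2$ of cofinality $\omega_1$. The following principle holds in the constructible universe (Jensen [8]), so it is consistent with ZFC if ZFC is consistent.

$\diamondsuit(\Lambda)$: *There are sets $\Delta_\delta\subset\delta$, $\delta\in\Lambda$, such that for every $\Delta\subset\omega_2$ the set $\{\delta\in\Lambda:\Delta\cap\delta=\Delta_\delta\}$ is stationary in $\omega_2$.*

It implies $2^{\aleph_1}=\aleph_2$, since each subset of $\omega_1$ occurs among the $\Delta_\delta$.

A *σ-ideal* on $\omega_1$ is a family of subsets stable under taking subsets and countable unions. Given a σ-ideal $I$, call a family $\mathcal P$ *$I$-escaping* if

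- it consists of pairs $(P,Q)$ of disjoint members of $I$, and
- every member of $I$ is disjoint from $P\cup Q$ for some $(P,Q)\in\mathcal P$.

The next lemma produces an ideal in which the second components can be trapped while the first ones still escape. Its proof follows the usual pattern of guessing constructions, as in [11].

**Lemma 4.1.** *Assume $\diamondsuit(\Lambda)$. There is a σ-ideal $I$ on $\omega_1$, containing the singletons but not $\omega_1$, with the following property. For every $I$-escaping family $\mathcal P$ there is $G\in I$ such that*
$$\forall D\in I,\ \exists(P,Q)\in\mathcal P:\quad Q\subset G\ \text{ and }\ P\cap D=\emptyset.\tag{4.1}$$

*Proof.* List all pairs of disjoint subsets of $\omega_1$ as $(\pi_\xi)_{\xi<\omega_2}$. We construct sets $G_\delta\subset\omega_1$ for $\delta<\omega_2$, and write $I_\delta$ for the σ-ideal generated by the singletons and the sets $G_\xi$, $\xi<\delta$.

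Some stages $\gamma$ will be called *active*. Each of them carries a sequence $(P_k^\gamma)_{k<\omega_1}$ of pairwise disjoint members of $I_\gamma$. For an active $\gamma$, say that $E\subset\omega_1$ is *$\gamma$-small* if $\{k:P^\gamma_k\cap E\ne\emptyset\}$ is nonstationary. The $\gamma$-small sets form a σ-ideal containing the singletons. We maintain the condition
$$\text{every member of }I_\delta\text{ is }\gamma\text{-small, for every active }\gamma<\delta.\tag{4.2}$$
It suffices to check (4.2) on the generators $G_\xi$, so it passes to limit stages.

Stage $0$ is active, with $P_k^0=\{k\}$ and $G_0=\emptyset$. A stage $\delta>0$ is active if $\delta\in\Lambda$ and the family $\mathcal P_\delta=\{\pi_\xi:\xi\in\Delta_\delta\}$ is $I_\delta$-escaping. At an inactive stage put $G_\delta=\emptyset$.

Let $\delta>0$ be active. List the sets $G_\xi$, $\xi<\delta$, as $(H_i)_{i<\omega_1}$, and the active stages below $\delta$ as $(\gamma_i)_{i<\omega_1}$, allowing repetitions. For $j<\omega_1$ choose recursively $(P_j,Q_j)\in\mathcal P_\delta$ with $P_j\cup Q_j$ disjoint from
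$$\bigcup_{i\le j}H_i\ \cup\bigcup_{i,k\le j}P_k^{\gamma_i}\ \cup\ \bigcup_{i<j}(P_i\cup Q_i).$$
This is possible because the displayed set is a countable union of members of $I_\delta$. Put
$$P_j^\delta=P_j,\qquad G_\delta=\bigcup_{j<\omega_1}Q_j.$$

Let us verify (4.2) at $\delta+1$. The set $H_i$ meets $P_j$ only for $j<i$, and $G_\delta$ meets no $P_j$. So all generators of $I_{\delta+1}$ are $\delta$-small.

It remains to see that $G_\delta$ is $\gamma_i$-small for each $i$. Since $Q_j\in I_\delta$, the set
$$N_j=\{k:P_k^{\gamma_i}\cap Q_j\ne\emptyset\}$$
is nonstationary. For $j\ge i$, all its elements exceed $j$. Hence $\bigcup_jN_j$ is covered by $\bigcup_{j<i}N_j$ and the diagonal union of the $N_j$, and it is nonstationary. This completes the construction.

Put $I=\bigcup_{\delta<\omega_2}I_\delta$. This is a σ-ideal. Its members are $0$-small, so $\omega_1\notin I$.

Let $\mathcal P$ be $I$-escaping and put $\Delta=\{\xi:\pi_\xi\in\mathcal P\}$. For $\beta<\omega_2$, the σ-ideal $I_\beta$ has at most $\aleph_1$ generators. Listing them in type $\omega_1$ and taking unions of initial segments gives a cofinal subfamily of size at most $\aleph_1$. We can therefore choose $h(\beta)<\omega_2$ such that

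- each member of $I_\beta$ misses both components of some $\pi_\xi$ with $\xi\in\Delta\cap h(\beta)$, and
- if $\beta\in\Delta$, both components of $\pi_\beta$ belong to $I_{h(\beta)}$.

The ordinals closed under $h$ form a closed unbounded set. So there is $\delta\in\Lambda$, closed under $h$, with $\Delta\cap\delta=\Delta_\delta$. As $\delta$ has uncountable cofinality, $I_\delta=\bigcup_{\beta<\delta}I_\beta$. It follows that $\delta$ is active and $\mathcal P_\delta\subset\mathcal P$.

Every $D\in I$ is $\delta$-small, so it misses some $P_j^\delta$. The corresponding $Q_j$ is contained in $G_\delta$. Thus (4.1) holds with $G=G_\delta$. □

Fix such an ideal, directed by inclusion, and set
$$Y=\{y\in\ell_\infty(\omega_1):\ \operatorname{supp}y\in I\}.$$
This subspace is closed because $I$ is a σ-ideal. For $\mu\in X=Y^*$ and $E\subset\omega_1$ put
$$|\mu|(E)=\sup\{\langle\mu,y\rangle:\ y\in B_Y,\ \operatorname{supp}y\subset E\}.$$
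The set function $|\mu|$ is finitely additive, with total mass $\|\mu\|$. Each $\mu$ has a *carrier*, that is, a set $E\in I$ with $|\mu|(\omega_1\setminus E)=0$: take the union of the supports of a norming sequence.

Denote by $1_E$ the function equal to $1$ on $E$ and to $0$ elsewhere. The net $(\langle\mu,1_E\rangle)_{E\in I}$ is constant as soon as $E$ contains a carrier of $\mu$. So
$$z(\mu)=\lim_{E\in I}\langle\mu,1_E\rangle$$
defines an element $z$ of $Y^{**}$. It takes the value $1$ at every coordinate functional. Since $\omega_1\notin I$, we have $z\notin Y$.

**Lemma 4.2.** *Let $M\subset X$ be weak\* compact, with $z\le0$ on $M$. Then there is $E_M\in I$ such that $\langle\mu,1_E\rangle\le0$ for all $\mu\in M$ and all $E\in I$ containing $E_M$.*

*Proof.* As $I$ is a σ-ideal, it is enough to prove the statement with the bound $3\eta$ in place of $0$, for each $\eta>0$. Suppose this fails for some $\eta$. Then for each $D\in I$ there are $E_D\in I$ and $\mu_D\in M$ with
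$$E_D\supset D,\qquad\langle\mu_D,1_{E_D}\rangle>3\eta.$$

We first find $F\in I$ such that
$$\text{for each }D\in I\text{ with }D\supset F\text{, some }D'\in I\text{ satisfies }D'\supset D\text{ and }|\mu_{D'}|(D\setminus F)\le\eta.\tag{4.3}$$
If there were no such $F$, we could build $D_0\subset D_1\subset\cdots$ in $I$ with $|\mu_{D'}|(D_{n+1}\setminus D_n)>\eta$ whenever $D'\in I$ contains $D_{n+1}$. For $D'=\bigcup_nD_n$, the total mass of $|\mu_{D'}|$ would be infinite.

Let $\mathcal P$ consist of the pairs $(P,Q)$ of disjoint members of $I$ for which some $\mu\in M$ satisfies
$$\langle\mu,1_{F\cup Q}\rangle\ge2\eta,\qquad|\mu|\big(\omega_1\setminus(F\cup P\cup Q)\big)\le\eta.\tag{4.4}$$
This family is $I$-escaping. Indeed, given $D\in I$ with $D\supset F$, take $D'$ from (4.3) and a carrier $L$ of $\mu=\mu_{D'}$. The sets
$$Q=E_{D'}\setminus D,\qquad P=L\setminus E_{D'}$$
are disjoint from each other and from $D$, and they satisfy (4.4).

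Let $G$ be given by Lemma 4.1. For each $D\in I$ choose a pair $(P,Q)$ as in (4.1), and an element $\lambda_D\in M$ satisfying (4.4) for this pair. If $F\cup G\subset E\subset D$, then $E$ contains $F\cup Q$ and misses $P$, so
$$\langle\lambda_D,1_E\rangle\ge2\eta-\eta=\eta.$$
Let $\lambda\in M$ be a weak\* cluster point of the net $(\lambda_D)_{D\in I}$. Then $\langle\lambda,1_E\rangle\ge\eta$ for every $E\in I$ containing $F\cup G$. Hence $z(\lambda)\ge\eta$, a contradiction. □

We are now in a position to prove that the cardinal bound in Theorem 3.1 cannot be raised in ZFC.

**Theorem 4.3.** *Assume $\diamondsuit(\Lambda)$. There are a Banach space $Y$ of density $\aleph_2$ and a point $z\in Y^{**}\setminus Y$ that is not a Klee point. The topology $\sigma(Y^*,Y+\mathbb Rz)$ lies between the weak\* and norm topologies, is admissible, and is not compatible.*

*Proof.* Take $Y$ and $z$ as above. Let $(K_n)$ be weak\* compact convex sets on which $z\le0$, and let $x$ lie in the weak\* closed convex cone they generate. Choose $E\in I$ containing all the sets $E_{K_n}$ and a carrier of $x$. The element $1_E$ of $Y$ is nonpositive on every $K_n$, so $z(x)=\langle x,1_E\rangle\le0$. By Lemma 2.1, $z$ is not a Klee point, and Remark 2.3 applies.

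The density of $Y$ is at most $2^{\aleph_1}=\aleph_2$. It exceeds $\aleph_1$ by Theorem 3.1(iii). □

**Remark 4.4.** By Remark 2.4, the rule (2.2) holds at this point $z\notin Y$ for all $\phi,\psi\in\Gamma_0(Y)$ whose domains meet, with no further qualification. We do not know whether a Banach space with such a point can be obtained in ZFC alone.

## 5 The General Coupling Revisited

Corollary 3.2 is set in a framework with two restrictions: $\tau$ is coarser than the norm topology, and $X$ is the whole dual of $Y$. Neither is imposed in [12]. When either is lifted, admissible topologies that are not compatible exist in ZFC. In both examples below the coupling is $\tau\times\nu$-continuous for the norm topology $\nu$ of $Y$, so Volle's stable formula holds with this $\nu$.

The first example is a linear version of Bernstein's transfinite construction.

**Proposition 5.1.** *Let $X=Y=\ell_2$. There is a discontinuous linear form $z$ on $X$ such that the topology $\tau$ of the norm $\|x\|+|z(x)|$ is admissible and not compatible.*

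*Proof.* There are $\mathfrak c=2^{\aleph_0}$ infinite dimensional norm compact convex sets $K\subset X$. Each spans a space of algebraic dimension $\mathfrak c$, since $K-K$ is the unit ball of an infinite dimensional Banach space. A recursion of length $\mathfrak c$ thus gives a linearly independent family of points $x_{K,n}\in K$, indexed by these sets and by $n\in\mathbb Z$. Let $z$ be a linear form with $z(x_{K,n})=n$. It is discontinuous, and the dual of $(X,\tau)$ is $Y+\mathbb Rz$.

We check (1.3) for the form $y+tz$; only $t\ne0$ needs an argument. If this form is bounded above on $A_1+A_2$, it is bounded above on each $A_i$. Then $A_i$ contains none of the sets $K$.

But every infinite dimensional closed convex set contains such a $K$. To see this, take affinely independent points $a_0,a_1,\dots$ in the set. The closed convex hull of the points $a_0+\epsilon_n(a_n-a_0)$ is suitable if $\epsilon_n\in(0,1]$ tends to $0$ fast enough.

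So $A_1+A_2$ lies in a finite dimensional subspace, and (1.3) is clear. □

The second example uses a closing-off argument familiar from the theory of Σ-subspaces (see [9]).

**Proposition 5.2.** *Let $X=\ell_1(\omega_1)$ and let $Y$ be the Banach space of countably supported elements of $\ell_\infty(\omega_1)$. The norm topology of $X$ is admissible and not compatible.*

*Proof.* The dual of $X$ is $\ell_\infty(\omega_1)\ne Y$. In this proof, weak\* refers to the topology of that dual. For $z\in\ell_\infty(\omega_1)$ and $\gamma<\omega_1$ put $z_\gamma=z1_{[0,\gamma)}\in Y$.

Let $A\subset X$ be nonempty, convex and $\sigma(X,Y)$-closed, and regard $s_A$ as a function on $\ell_\infty(\omega_1)$. Let $W$ be the set of pairs $(z,r)\in\ell_\infty(\omega_1)\times\mathbb R$ such that $s_A(z_\gamma)\le r$ for all $\gamma$ in some closed unbounded subset of $\omega_1$. The set $W$ is convex and contains $\operatorname{epi}(s_A+\iota_Y)$.

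We show that $W$ is weak\* closed. By the Krein–Šmulian theorem, it suffices to consider a point $(z,r)$ in the closure of a bounded subset $W_0$ of $W$. For each $\beta<\omega_1$ choose a sequence $(z^{\beta,n},r^{\beta,n})_n$ in $W_0$ with $r^{\beta,n}\to r$ and $z^{\beta,n}\to z$ pointwise on $[0,\beta)$. Let $U_\beta$ be a closed unbounded set that serves for all terms of this sequence.

The limit ordinals $\gamma$ with $\gamma\in U_\beta$ for all $\beta<\gamma$ form a closed unbounded set. For such a $\gamma$, the pairs $(z^{\beta,n}_\gamma,r^{\beta,n})$ with $\beta<\gamma$ form a bounded subset of $\operatorname{epi}s_A$. Its pointwise closure, and hence its weak\* closure, contains $(z_\gamma,r)$. So $s_A(z_\gamma)\le r$, and $(z,r)\in W$.

Since $A$ is $\sigma(X,Y)$-closed, the conjugate of $s_A+\iota_Y$ on $X$ is $\iota_A$. The weak\* closure of $\operatorname{epi}(s_A+\iota_Y)$ is therefore $\operatorname{epi}s_A$. Consequently $\operatorname{epi}s_A\subset W$.

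Now let $z\le c$ on $A_1+A_2$, as in (1.3), and let $x\in\sigma\text{-cl}(A_1+A_2)$. By what precedes, there is $\gamma$ with $\operatorname{supp}x\subset[0,\gamma)$ and $s_{A_i}(z_\gamma)\le s_{A_i}(z)$ for $i=1,2$. Since $z_\gamma\in Y$,
$$z(x)=\langle x,z_\gamma\rangle\le s_{A_1}(z_\gamma)+s_{A_2}(z_\gamma)\le c.$$
Lemma 1.1 concludes the proof. □
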